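# Learning the Map from Training Data to Trained Linear Models: End-to-End Guarantees and Hardness

Claude

*Autonomous unpublished manuscript*

## Abstract

ModelPred (Zeng et al., 2021) fits a neural network to pairs consisting of a dataset and the parameters trained on it. Whether this map can be learned was left open. We answer the question for $\ell_2$-regularized linear classifiers with bounded data and an unknown convex Lipschitz loss. We give a deep residual set network, with fixed inner weights and nonnegative outer weights, that learns the map when all layers are trained together by projected mini-batch gradient descent with weight decay. The guarantee holds for every distribution over datasets. The number of examples is polynomial in the inverse accuracy and the inverse regularization strength, and is independent of the size and dimension of the datasets.

We then show that both choices that distinguish ModelPred from Datamodels are needed in the worst case. Suppose that the parameters are replaced by the prediction at one fixed test point, or that the contents of the data are replaced by membership indicators. In either case, distribution-free learning in polynomial time is impossible under the learning with errors assumption. Statistical query learning becomes exponentially hard unconditionally, even on uniformly random subsets.

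## 1 Introduction

> *Can a neural network learn what a training algorithm does by watching its inputs and outputs? Will gradient descent find that network? Can all the trained parameters be easier to learn than a single prediction? Must the learner see the data, or only which points were used?*

Data valuation, data selection and memorization estimates all ask what would have been trained from other data. Datamodels (Ilyas et al., 2022) regress a test prediction on the membership indicators of a training subset. ModelPred (Zeng et al., 2021) changes both sides of this regression: its input is the contents of the subset, and its output is the trained parameter vector.

Zeng et al. support their design with experiments and an approximation argument. That argument gives a network whose size bound is exponential in the number of input coordinates, and it does not address finding the network from examples. They pose learnability as an open problem. The difficulty is that the trained model is an implicit nonlinear function of the data, and fitting a deep network to it is a nonconvex problem.

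This paper makes four contributions.

**#1: A landscape theorem for deep residual predictors.** We study networks whose layers are nonnegative combinations of the gradients of fixed smooth objectives. With enough depth and suitable weight decay, every approximate stationary point that is no worse than the zero initialization satisfies a global guarantee. If the objectives are convex, the predicted model is on average nearly as good as the observed model under all of them at once (Theorem 1).

**#2: End-to-end learnability.** For convex objectives, projected mini-batch gradient descent reaches such a point in polynomial time (Theorem 2). One architecture therefore learns every $\ell_2$-regularized linear classifier with a convex Lipschitz loss, on every distribution over bounded datasets, without being told the loss (Theorem 3).

**#3: Parameters are needed.** For some losses in this class, the prediction at a test point is a parity or a decryption function of the membership bits (Theorem 4). From that prediction alone, statistical query learning is exponentially hard, and polynomial-time learning is impossible under the learning with errors (LWE) assumption. Theorem 3 learns the same prediction efficiently from parameter labels.

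**#4: Contents are needed.** With indicators as input, the same lower bounds hold for the standard hinge-loss SVM, even when its exact parameters are observed. The LWE bound also holds for logistic regression if the observed parameters may carry an exponentially small error (Theorems 5 and 6).

Our polynomials have large degree. The results concern learnability, and we make no claim about the single-pooling network used in the experiments of Zeng et al.

## 2 Approach

### 2.1 Preliminaries

We write $\|\cdot\|$ for the Euclidean or operator norm. The operations $\min$ and $(\cdot)_+$ act on vectors coordinatewise.

A labeled point $(x,y)$ with $y=\pm1$ is stored as $z=yx\in\mathbb R^p$. A dataset $S$ is a finite multiset of points with $\|z\|\le1$. For a convex 1-Lipschitz loss $\ell:\mathbb R\to\mathbb R$ and $\lambda\in(0,1]$, let

$$
L_{\ell,\lambda}(\theta;S)=\frac1{|S|}\sum_{z\in S}\ell(\langle z,\theta\rangle)+\frac\lambda2\|\theta\|^2,
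\qquad
\mathcal A_{\ell,\lambda}(S)=\arg\min_\theta L_{\ell,\lambda}(\theta;S).
\tag{1}
$$

Empty averages are zero. This class contains logistic regression and the hinge-loss SVM. The optimality condition gives $\|\mathcal A_{\ell,\lambda}(S)\|\le1/\lambda$.

### 2.2 Algorithm

#### 2.2.1 Problem Formulation

**Definition 1 (Learning a training algorithm).** The learner receives independent *examples* $(S,\theta^*)$ from an unknown distribution $\mathcal D$, where $\theta^*$ is the model obtained from $S$. It returns a predictor $\widehat{\mathcal A}$, which is evaluated on a fresh example.

The distribution may draw prefixes of a random permutation of one pool, as in ModelPred. It may also draw new points every time. We assume $\theta^*=\mathcal A_{\ell,\lambda}(S)$ only where we say so.

#### 2.2.2 Instantiating

The predictor is built from a list of objectives.

**Definition 2 ($\nu$-regular dictionary).** Let $\nu\in[0,1]$. Functions $\psi_1(\theta;S),\dots,\psi_K(\theta;S)$, twice differentiable in $\theta$, form a $\nu$-regular dictionary if, for all $k,S,\theta,\theta'$,

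$$
\|\nabla\psi_k(0;S)\|\le1,\qquad
-\nu I\preceq\nabla^2\psi_k(\theta;S)\preceq I,\qquad
\|\nabla^2\psi_k(\theta;S)-\nabla^2\psi_k(\theta';S)\|\le\|\theta-\theta'\|.
$$

For $b\in\mathbb R_+^K$ we write $L_b=\sum_kb_k\psi_k$. The convex case is $\nu=0$.

The network has $D$ layers, each with its own weights $a_l\in\mathbb R_+^K$:

$$
\theta_0=0,\qquad
\theta_l=\theta_{l-1}-\sum_{k=1}^Ka_{l,k}\nabla\psi_k(\theta_{l-1};S),\qquad
\widehat{\mathcal A}_a(S)=\theta_D.
\tag{2}
$$

For linear classifiers we use the *tanh dictionary* of resolution $m$. It consists of $\frac12\|\theta\|^2$ and

$$
\psi_j(\theta;S)=\frac1{m^3|S|}\sum_{z\in S}\log\cosh\big(m\langle z,\theta\rangle-j\big),
\qquad j=-m,\dots,m.
\tag{3}
$$

It is 0-regular, because $\log\cosh$ is convex and its first three derivatives are bounded by 1. Each layer passes every margin through a one-hidden-layer tanh network, multiplies the result by $z$, and averages over $S$. The predictor is thus permutation invariant and accepts datasets of any size.

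#### 2.2.3 Design of the Loss Function

We use squared parameter error with weight decay:

$$
J(a)=\frac12\,\mathbb E\|\widehat{\mathcal A}_a(S)-\theta^*\|^2+\frac\gamma2\|a\|^2,
\qquad a\in\mathbb R_+^{DK}.
\tag{4}
$$

Unlike the KKT regularizer of ModelPred, this loss does not require knowing the objective that produced $\theta^*$.

#### 2.2.4 Algorithm Details

For an accuracy $\varepsilon\in(0,1]$, set

$$
\begin{gathered}
r=\lceil5/\varepsilon\rceil,\qquad \tau=2r\sqrt K,\qquad B=(1+\tau)e^{2\nu\tau},\qquad C=2K^{3/2}B^3,\\
\gamma=\lceil C^2r^4\rceil,\qquad D=r^2\gamma,\qquad \eta=(4B^6DK+\gamma)^{-1}.
\end{gathered}
\tag{5}
$$

**Offline Training.** All layers are updated together.

> **Algorithm 1.** *Input:* a dictionary, an accuracy $\varepsilon$ and a failure probability $\delta$.
>
> 1. Set $a=0$.
> 2. Repeat at most $\lfloor8/\eta\rfloor+1$ times:
>    - Estimate $\nabla J(a)$ by its average $\widehat\nabla$ over $\lceil576B^4DK/(\eta\delta)\rceil$ fresh examples.
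>    - Set $a^+=(a-\eta\widehat\nabla)_+$.
>    - If $\|a^+-a\|\le\eta/2$, leave the loop. Otherwise set $a=a^+$.
> 3. Return $\widehat{\mathcal A}_a$.

**Online Estimation.** A prediction is one forward pass through (2).

## 3 Efficiently Learnable Training Algorithms

A point $a\ge0$ is stationary for $J$ on the nonnegative orthant exactly when $\min\{\gamma a,\nabla J(a)\}=0$. If $\|\theta^*\|\le1$, the initialization has $J(0)\le1/2$. Our first result describes all approximately stationary points below that level.

**Theorem 1.** *Let the dictionary be $\nu$-regular, let $\mathcal D$ be any distribution with $\|\theta^*\|\le1$, and choose $\gamma,D$ as in (5). Suppose that $a\ge0$ satisfies*

$$
J(a)\le\tfrac12,\qquad \big\|\min\{\gamma a,\nabla J(a)\}\big\|\le1.
\tag{6}
$$

*Then $\widehat\theta=\widehat{\mathcal A}_a(S)$ satisfies*

$$
\mathbb E\big\langle\nabla L_b(\widehat\theta;S),\,\widehat\theta-\theta^*\big\rangle\le\varepsilon\|b\|
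\qquad\text{for all }b\in\mathbb R_+^K.
\tag{7}
$$

The proof measures how much the error could be reduced by inserting a small extra layer at each depth. At a stationary point, this gain is nearly proportional to the weights of the next layer. Weight decay therefore makes it small at some depth. A conservation law shows that the gain barely increases from one layer to the next, so it is also small at the output. There it controls the left side of (7).

**Theorem 2.** *For a $\nu$-regular dictionary and any $\mathcal D$ with $\|\theta^*\|\le1$, Algorithm 1 returns weights satisfying (6), and hence (7), with probability at least $1-\delta$. The depth, the number of steps and the number of examples are polynomial in $K$, $1/\varepsilon$, $1/\delta$ and $e^{\nu\sqrt K/\varepsilon}$.*

When $\nu=0$, the exponential factor equals 1, and convexity turns (7) into

$$
\mathbb E\,L_b(\widehat\theta;S)\le\mathbb E\,L_b(\theta^*;S)+\varepsilon\|b\|
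\qquad\text{for all }b\in\mathbb R_+^K.
\tag{8}
$$

The theorem also covers some nonconvex objectives, at the cost of that factor. If some $L_b$ satisfies $\langle\nabla L_b(\theta;S),\theta-\theta^*\rangle\ge\mu\|\theta-\theta^*\|^2$ for all $\theta$ on every example, then (7) gives $\mathbb E\|\widehat\theta-\theta^*\|^2\le\varepsilon\|b\|/\mu$.

The tanh dictionary approximates every convex Lipschitz loss. This gives our main positive result.

**Theorem 3.** *Let $R\ge1$ and $\varepsilon,\delta\in(0,1]$. Let $\mathcal D$ be any distribution with $\|z\|\le1$ and $\|\theta^*\|\le R$. Run Algorithm 1 on the labels $\theta^*/R$, using the tanh dictionary of resolution $m=\lceil4R/\varepsilon\rceil$ and accuracy $\varepsilon/(4R^2m^2)$. Put $\widehat\theta=R\,\widehat{\mathcal A}_a(S)$.*

*With probability at least $1-\delta$, for all convex 1-Lipschitz $\ell$ and all $\lambda\in(0,1]$ simultaneously,*

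$$
\mathbb E\,L_{\ell,\lambda}(\widehat\theta;S)\le\mathbb E\,L_{\ell,\lambda}(\theta^*;S)+\varepsilon.
$$

*In particular, if $\theta^*=\mathcal A_{\ell,\lambda}(S)$, we may take $R=1/\lambda$ and obtain*

$$
\mathbb E\|\widehat\theta-\mathcal A_{\ell,\lambda}(S)\|^2\le2\varepsilon/\lambda.
$$

*The numbers of weights and examples are $\mathrm{poly}(R,1/\varepsilon,1/\delta)$, independently of $|S|$ and $p$. The number of arithmetic operations is such a polynomial times $p\max|S|$.*

A bound on parameter error controls every Lipschitz utility of the model. The test points can therefore be chosen after the predictor is trained.

## 4 Removing the Parameters or the Contents

### 4.1 Setup

Datasets are now subsets of a pool of $n$ points, and $z_\star$ is a known test point with $\|z_\star\|\le1$. The learner knows $\lambda$. It has only to predict the sign of $\langle z_\star,\mathcal A_{\ell,\lambda}(S)\rangle$ on a fresh subset. We undo each of the two choices of ModelPred in turn.

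| Setting | Input | Label | Unknown |
|---|---|---|---|
| Theorem 3 | contents of $S$ | $\mathcal A_{\ell,\lambda}(S)$ | the loss |
| **P** | contents of $S$ | $\langle z_\star,\mathcal A_{\ell,\lambda}(S)\rangle$ | the loss |
| **I** | indicator vector of $S$ | $\mathcal A_{\ell,\lambda}(S)$ | the pool |

Fix integers $M\ge3$ and $Q\ge2$, and a function $g:\mathbb Z\to\{\pm1\}$ of period $Q$. For a *key* $\kappa\in\{0,\dots,Q-1\}^M$, define

$$
f_\kappa(w)=g(\langle\kappa,w\rangle),\qquad w\in\{0,1\}^M.
$$

Let $S_w$ be the random subset that contains point $j\le M$ exactly when $w_j=1$, and contains every other point independently with probability $1/2$. If $w$ is uniform, then $S_w$ is a uniformly random subset.

### 4.2 Results

In Theorems 4 and 5, the quantities $n$, $p$ and $1/\lambda$ are at most $\mathrm{poly}(M,Q)$. Only objects with a subscript $\kappa$ depend on the key. The other objects can be computed in time $\mathrm{poly}(M,Q)$.

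**Theorem 4.** *There are a pool, a test point, a value $\lambda$ and convex 1-Lipschitz losses $\ell_\kappa$ such that, for every $\kappa$ and $w$, with probability at least $1-2^{-M}$,*

$$
\langle z_\star,\mathcal A_{\ell_\kappa,\lambda}(S_w)\rangle=f_\kappa(w).
$$

In this construction, another coordinate of the trained model reveals a linear function of the key. The next theorem shows that when the pool is hidden, the whole parameter vector may reveal nothing beyond $w$ and $f_\kappa(w)$.

**Theorem 5.** *For each of the following losses there are pools $Z_\kappa$, a test point, a value $\lambda$ and a map $\Theta$, with $\langle z_\star,\Theta(w,y)\rangle=y$ for $y=\pm1$, that have the stated property for every $\kappa$ and $w$.*

*(a) Hinge loss, $\ell(s)=(1-s)_+$. With probability at least $1-2^{-M}$, training on $S_w\subseteq Z_\kappa$ returns exactly $\Theta(w,f_\kappa(w))$.*

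*(b) Logistic loss, $\ell(s)=\log(1+e^{-s})$. Training on the points of $Z_\kappa$ in a certain index set $I(w)$ returns a vector within $2^{-M}$ of $\Theta(w,f_\kappa(w))$.*

We use the *LWE assumption* (Regev, 2009) in the following form. There are a modulus $8\le Q\le\mathrm{poly}(d)$ and a distribution of integer errors with $|e|<Q/8$ such that, for uniform $s\in\mathbb Z_Q^d$, no polynomial-time algorithm distinguishes samples $(x,\langle x,s\rangle+e\bmod Q)$, with $x$ uniform, from uniform samples with non-negligible advantage.

A *statistical query* (Kearns, 1998) returns the expectation of a $[-1,1]$-valued function of one example, up to an adversarial error bounded by its tolerance.

**Theorem 6.** *Consider setting P, or setting I with the hinge loss.*

*(a) Under the LWE assumption, no algorithm running in time $\mathrm{poly}(n,p,1/\lambda)$ has accuracy at least $2/3$ on all instances and subset distributions. This also holds in setting I with the logistic loss, if labels may be perturbed by $\exp(-\lambda^{-c})$ in norm, for some constant $c>0$.*

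*(b) Unconditionally, there are instances with uniformly random subsets and $n,p,1/\lambda\le\mathrm{poly}(M)$ on which any learner making at most $2^{M/4}$ statistical queries of tolerance $2^{-M/4}$ has worst-case accuracy at most $\frac12+O(2^{-M/4})$.*

*(c) For the instances of (b) in setting P, any linear space of predictors that approximates every $\mathcal A_{\ell_\kappa,\lambda}$ to mean squared error $1/4$ has dimension at least $2^{M-1}$.*

The proof of Theorem 2 needs only gradients accurate to $1/8$. Hence Theorem 3 can be implemented with polynomially many statistical queries of inverse-polynomial tolerance, and part (b) is an unconditional separation within one model of learning. Part (c) shows that linear regression on polynomially many fixed features cannot replace our network.

The subset distribution in (a) is not uniform. However, Theorems 4 and 5(a) also turn a learner for uniform subsets into a learner for $f_\kappa$ on uniform inputs. For $Q=6$, this family contains a candidate weak pseudorandom function of Boneh et al. (2018).

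## 5 Related Work

**Predicting the Outcome of Training.** Zeng et al. (2021) introduced the problem studied here. Saunshi et al. (2023) use Fourier analysis to characterize the error of linear datamodels. Gunn (2026) predicts the effect of deletions under a stability assumption, given the code of the training algorithm. Our learner sees only input-output pairs, and the datasets may differ arbitrarily.

**Inverse Optimization.** Keshavarz et al. (2011) and Bertsimas et al. (2015) fit an unknown convex objective by minimizing the violation of its optimality conditions. This is the closest earlier route to learning from parameters. It yields an objective that must be solved again for each new input. Minimizing prediction error directly is NP-hard in general (Aswani et al., 2018). What is new in Theorems 1–3 is that gradient descent on the prediction error of a feed-forward network suffices.

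**Training Unrolled and Residual Networks.** Unrolling an optimizer goes back to Gregor and LeCun (2010), and nonexpansive layers built from convex potentials appear in Meunier et al. (2022). Existing training guarantees include layer-by-layer boosting under a weak learning condition (Huang et al., 2018), mean-field limits (Lu et al., 2020), and looped linear transformers on Gaussian regression tasks (Gatmiry et al., 2024). Zhang and Cao (2026) study attention that implements and learns normalized gradient descent for the exponential loss. Our result trains all layers of a finite nonlinear network jointly, for an unknown loss and an arbitrary distribution.

The conservation law in our proof is a discrete form of the constancy of the Hamiltonian in optimal control. Li et al. (2018) and Owhadi (2023) develop that viewpoint for residual networks. A guarantee for all convex losses at once is in the spirit of omniprediction (Gopalan et al., 2022).

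**Hardness of Learning.** We borrow the simulation of circuits by linear constraints (Dobkin et al., 1979) and the use of lattice decryption and quadratic lifts (Klivans and Sherstov, 2009). The parity arguments are standard (Kearns, 1998; Daniely and Malach, 2020). Wies et al. (2023) show that supervising intermediate steps can make hard functions learnable. In our setting the final parameters play that role, and no training trajectory is observed.

## 6 Conclusion

For regularized linear classifiers with bounded data and convex Lipschitz losses, end-to-end gradient descent learns the map from data to trained model in polynomial time. Under the LWE assumption, no such guarantee survives replacing the parameters by one test prediction or the contents by indicators.

Several questions remain. Our bounds are far from practical, and for nonconvex dictionaries they grow exponentially with $\nu\sqrt K/\varepsilon$. We also do not know whether logistic regression is efficiently learnable from indicators and parameters when the subsets are uniformly random.

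## References

- A. Aswani, Z.-J. Shen, A. Siddiq. Inverse optimization with noisy data. *Operations Research*, 2018.
- D. Bertsimas, V. Gupta, I. Paschalidis. Data-driven estimation in equilibrium using inverse optimization. *Mathematical Programming*, 2015.
- D. Boneh, Y. Ishai, A. Passelègue, A. Sahai, D. Wu. Exploring crypto dark matter. *TCC*, 2018.
- A. Daniely, E. Malach. Learning parities with neural networks. *NeurIPS*, 2020.
- D. Dobkin, R. Lipton, S. Reiss. Linear programming is log-space hard for P. *Information Processing Letters*, 1979.
- K. Gatmiry, N. Saunshi, S. Reddi, S. Jegelka, S. Kumar. Can looped transformers learn to implement multi-step gradient descent for in-context learning? *ICML*, 2024.
- P. Gopalan, A. Kalai, O. Reingold, V. Sharan, U. Wieder. Omnipredictors. *ITCS*, 2022.
- K. Gregor, Y. LeCun. Learning fast approximations of sparse coding. *ICML*, 2010.
- S. Gunn. How to sketch a learning algorithm. arXiv:2604.07328, 2026.
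- F. Huang, J. Ash, J. Langford, R. Schapire. Learning deep ResNet blocks sequentially using boosting theory. *ICML*, 2018.
- A. Ilyas, S. M. Park, L. Engstrom, G. Leclerc, A. Madry. Datamodels: Predicting predictions from training data. *ICML*, 2022.
- M. Kearns. Efficient noise-tolerant learning from statistical queries. *JACM*, 1998.
- A. Keshavarz, Y. Wang, S. Boyd. Imputing a convex objective function. *IEEE ISIC*, 2011.
- A. Klivans, A. Sherstov. Cryptographic hardness for learning intersections of halfspaces. *JCSS*, 2009.
- Q. Li, L. Chen, C. Tai, W. E. Maximum principle based algorithms for deep learning. *JMLR*, 2018.
- Y. Lu, C. Ma, Y. Lu, J. Lu, L. Ying. A mean-field analysis of deep ResNet and beyond. *ICML*, 2020.
- L. Meunier, B. Delattre, A. Araujo, A. Allauzen. A dynamical system perspective for Lipschitz neural networks. *ICML*, 2022.
- H. Owhadi. Do ideas have shape? *Physica D*, 2023.
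- O. Regev. On lattices, learning with errors, random linear codes, and cryptography. *JACM*, 2009.
- N. Saunshi, A. Gupta, M. Braverman, S. Arora. Understanding influence functions and datamodels via harmonic analysis. *ICLR*, 2023.
- N. Wies, Y. Levine, A. Shashua. Sub-task decomposition enables learning in sequence to sequence tasks. *ICLR*, 2023.
- Y. Zeng, J. T. Wang, S. Chen, H. A. Just, R. Jin, R. Jia. ModelPred: A framework for predicting trained model from training data. arXiv:2111.12545, 2021.
- C. Zhang, Y. Cao. Transformers efficiently perform in-context logistic regression via normalized gradient descent. arXiv:2605.06609, 2026.

## Appendix A: Proofs

### A.1 Bounds on the Network

Fix an example and suppress $S$. Put $V_l=\sum_ka_{l,k}\nabla\psi_k$ and $H_l=\sum_ka_{l,k}\nabla^2\psi_k(\theta_{l-1})$. Backpropagation defines

$$
q_D=\theta_D-\theta^*,\qquad q_{l-1}=(I-H_l)q_l.
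$$

The derivative of $\frac12\|\theta_D-\theta^*\|^2$ with respect to $a_{l,k}$ is $-\langle\nabla\psi_k(\theta_{l-1}),q_l\rangle$.

Let $\mathcal P=\{a\ge0:\|a\|\le2/\sqrt\gamma\}$. Note that $J(a)\le1/2$ implies $\|a\|\le1/\sqrt\gamma$.

**Lemma 1.** *If $\|\theta^*\|\le1$, then on $\mathcal P$ we have $\|\nabla\psi_k(\theta_l)\|\le B$ and $\|q_l\|\le B$, and $\nabla J$ is $(1/\eta)$-Lipschitz.*

*Proof.* On $\mathcal P$ we have $\|a\|_1\le2\sqrt{DK/\gamma}=\tau$ and $\|a_l\|_1\le2\sqrt{K/\gamma}\le1$. The Jacobian of layer $l$ is symmetric, with eigenvalues in $[0,1+\nu\|a_l\|_1]$. So any block of consecutive layers is $\Gamma$-Lipschitz, where $\Gamma=e^{\nu\tau}$.

Layer $l$ moves the origin by at most $\|a_l\|_1$, so $\|\theta_l\|\le\Gamma\tau$. Hence $\|\nabla\psi_k(\theta_l)\|\le1+\Gamma\tau\le B$ and $\|q_l\|\le\Gamma(1+\Gamma\tau)\le B$. Also $\Gamma,\tau\le B$.

Take $a,a'\in\mathcal P$ and put $\Delta=\|a-a'\|_1$. Unrolling the forward recursion gives $\|\theta_l-\theta_l'\|\le\Gamma B\Delta\le B^2\Delta$. Therefore $\sum_l\|H_l-H_l'\|\le\Delta+\tau B^2\Delta$. Unrolling the backward recursion gives

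$$
\|q_l-q_l'\|\le\Gamma\big(B^2\Delta+B(\Delta+\tau B^2\Delta)\big)\le3B^5\Delta.
$$

Each of the $DK$ partial derivatives of the squared error thus changes by at most $B^3\Delta+3B^6\Delta\le4B^6\Delta$. Since $\Delta\le\sqrt{DK}\|a-a'\|$, the Lipschitz constant of $\nabla J$ is at most $4B^6DK+\gamma$. ∎

### A.2 Theorem 1

Define $c_l,d_l\in\mathbb R^K$ by

$$
c_{l,k}=\mathbb E\langle\nabla\psi_k(\theta_{l-1}),q_l\rangle,\qquad
d_{l,k}=\mathbb E\langle\nabla\psi_k(\theta_l),q_l\rangle.
$$

The left side of (7) is $\langle b,d_D\rangle$. It therefore suffices to prove $\|(d_D)_+\|\le\varepsilon$.

**Change across one layer.** We have

$$
\begin{aligned}
c_{l,k}-d_{l-1,k}&=\mathbb E\langle H_l\nabla\psi_k(\theta_{l-1}),q_l\rangle,\\
d_{l,k}-c_{l,k}&=\mathbb E\langle\nabla\psi_k(\theta_l)-\nabla\psi_k(\theta_{l-1}),q_l\rangle.
\end{aligned}
$$

By Lemma 1, each is at most $B^2\|a_l\|_1$ in absolute value. Writing $\Delta_l=d_l-d_{l-1}$, we obtain

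$$
\|c_l-d_{l-1}\|\le C\|a_l\|,\qquad \|\Delta_l\|\le C\|a_l\|.
\tag{9}
$$

In the direction $a_l$, the first-order terms cancel. Indeed,

$$
\langle a_l,\Delta_l\rangle=\mathbb E\big\langle V_l(\theta_l)-V_l(\theta_{l-1})+H_lV_l(\theta_{l-1}),\,q_l\big\rangle.
$$

Since $\theta_l-\theta_{l-1}=-V_l(\theta_{l-1})$, the first vector in this inner product is the Taylor remainder of $V_l$. The Jacobian of $V_l$ is $\|a_l\|_1$-Lipschitz, so

$$
|\langle a_l,\Delta_l\rangle|\le\tfrac12\|a_l\|_1\,(B\|a_l\|_1)^2\,B\le C\|a_l\|^3.
\tag{10}
$$

**Stationarity.** Since $\nabla_{a_l}J=\gamma a_l-c_l$, the vector in (6) has blocks $e_l=\gamma a_l-(c_l)_+$. Thus $\sum_l\|e_l\|^2\le1$. Using (9) and $\|c_l\|\le\sqrt KB^2\le C$, we get

$$
\|(d_{l-1})_+-\gamma a_l\|\le\|e_l\|+C\|a_l\|,\qquad \gamma\|a_l\|\le2C.
\tag{11}
$$

**The gain is small somewhere.** Let $h_l=\|(d_l)_+\|^2$. By (11) and $\|a\|\le1/\sqrt\gamma$,

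$$
\Big(\sum_{l=1}^Dh_{l-1}\Big)^{1/2}\le\gamma\|a\|+1+C\|a\|\le3\sqrt\gamma.
$$

So some $l_0<D$ has $h_{l_0}\le9\gamma/D=9/r^2$.

**The gain stays small.** The function $x\mapsto\|x_+\|^2$ has the 2-Lipschitz gradient $2x_+$. Combining this with (9)–(11) gives

$$
\begin{aligned}
h_l-h_{l-1}&\le2\langle(d_{l-1})_+,\Delta_l\rangle+\|\Delta_l\|^2\\
&\le2\gamma C\|a_l\|^3+2C\|a_l\|\big(\|e_l\|+C\|a_l\|\big)+C^2\|a_l\|^2\\
&\le7C^2\|a_l\|^2+2C\|a_l\|\|e_l\|.
\end{aligned}
$$

Sum over $l>l_0$ and apply the Cauchy–Schwarz inequality. Since $C/\sqrt\gamma\le1/r^2$,

$$
h_D\le\frac9{r^2}+\frac{7C^2}\gamma+\frac{2C}{\sqrt\gamma}\le\frac{18}{r^2}\le\varepsilon^2.\qquad∎
$$

### A.3 Theorem 2

Suppose that the current iterate has $J(a)\le1/2$, as it does initially. By Lemma 1, the gradient of the squared error on one example has norm at most $B^2\sqrt{DK}$. Chebyshev's inequality gives $\|\widehat\nabla-\nabla J(a)\|\le1/8$, except with probability $\eta\delta/9$. Assume this bound holds.

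The next point satisfies

$$
\|a^+\|\le(1-\eta\gamma)\|a\|+\eta B^2\sqrt{DK}\le2/\sqrt\gamma,
$$

so the segment from $a$ to $a^+$ lies in $\mathcal P$. Let $v=(a-a^+)/\eta=\min\{a/\eta,\widehat\nabla\}$. Checking each coordinate shows that $\langle\widehat\nabla,v\rangle\ge\|v\|^2$. By Lemma 1,

$$
J(a^+)\le J(a)-\eta\langle\nabla J(a),v\rangle+\tfrac\eta2\|v\|^2\le J(a)-\tfrac\eta2\|v\|^2+\tfrac\eta8\|v\|.
$$

If the algorithm continues, then $\|v\|>1/2$, and $J$ decreases by at least $\eta/16$. This preserves $J\le1/2$ and can happen at most $8/\eta$ times.

A union bound over at most $9/\eta$ iterations shows that, with probability at least $1-\delta$, all estimates are accurate and the algorithm stops with $\|v\|\le1/2$. Since $0\le\gamma a\le a/\eta$,

$$
\|\min\{\gamma a,\nabla J(a)\}\|\le\|\min\{a/\eta,\nabla J(a)\}\|\le\|v\|+\tfrac18\le1.
$$

This proves (6). The resource bounds follow from (5). ∎

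### A.4 Theorem 3

Work on the event of Theorem 2, which does not depend on $\ell$ or $\lambda$. The function $\tilde\ell(s)=\ell(Rs)/R$ is convex and 1-Lipschitz. Let $\bar\ell$ interpolate it linearly at the points $j/m\in[-1,1]$, and continue with slope $-1$ on the left and $+1$ on the right. Then $\bar\ell\ge\tilde\ell$ on $\mathbb R$, and $\bar\ell\le\tilde\ell+1/m$ on $[-1,1]$.

The slope of $\bar\ell$ increases from $-1$ to $1$. So, for some probability vector $\pi$,

$$
\bar\ell(s)=\text{const}+\sum_{j=-m}^m\pi_j\,|s-j/m|.
$$

Moreover, $0\le|s-j/m|-\frac1m\log\cosh(ms-j)\le1/m$.

Take $L_b=Rm^2\sum_j\pi_j\psi_j+\lambda R^2\cdot\frac12\|\cdot\|^2$, so that $\|b\|\le2R^2m^2$. All margins of $\theta^*/R$ lie in $[-1,1]$. Hence

$$
L_{\ell,\lambda}(\widehat\theta;S)-L_{\ell,\lambda}(\theta^*;S)\le L_b(\widehat\theta/R;S)-L_b(\theta^*/R;S)+\frac{2R}m.
$$

By (8) with accuracy $\varepsilon/(4R^2m^2)$, the expectation is at most $\varepsilon/2+\varepsilon/2$. The parameter bound follows from $\lambda$-strong convexity. A forward and backward pass costs $O(DK|S|p)$ operations, with $K=2m+2$. ∎

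### A.5 Encoding a Computation in a Dataset

**Working coordinates.** We describe points by vectors $\zeta$ and models by vectors $u$. From now on, $e_v$ denotes a standard basis vector. Given a positive diagonal matrix $\Lambda$ and a reference size $\bar n$, set

$$
z=\Lambda^{-1/2}\zeta/N,\qquad \theta=N\Lambda^{1/2}u,\qquad \lambda=1/(\bar nN^2).
$$

The integer $N$ is chosen so that all pool and test points have $\|z\|\le1$, for every key. This change preserves margins. With $\rho=|S|/\bar n$, the vector $u$ represents the minimizer of (1) exactly when

$$
\rho\Lambda u=\sum_{\zeta\in S}\alpha_\zeta\zeta
\quad\text{for some }\alpha_\zeta\in-\partial\ell(\langle\zeta,u\rangle).
\tag{12}
$$

In all our constructions, the entries of $\zeta$, $\Lambda$ and $\Lambda^{-1}$ are polynomially bounded. Hence so are $N$ and $1/\lambda$.

**Programs.** Each coordinate has a level in $\{0,1,2,3\}$, and coordinate 0 is alone at level 0. A *rule* for a coordinate $v\ne0$ is a linear form $\varphi$ in the coordinates of lower level. Its point is $e_v+e_0-\varphi$. Coordinate 0 has one rule, whose point is $e_0$. A coordinate without rules is *free*.

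Call $u$ *consistent* with $S$ if $u_0=1$ and every other non-free $u_v$ equals the largest value of its rules present in $S$. In that case, all rule points in $S$ have margin at least 1, and maximizing rules have margin exactly 1.

Let the integer $W$ bound the number of coordinates, the number of rules and the absolute entries of the rule points. Set

$$
\omega=(10W^2)^{-2},\qquad \Lambda_v=\omega^{1+\mathrm{level}(v)}.
$$

**Lemma 2.** *Let $\rho\in[\frac12,2]$. Suppose that every non-free coordinate has a rule in $S$, that $u$ is consistent with $S$, and that $1\le u_v\le W$ for non-free $v$. Choose a maximizing rule point $\zeta^v$ for each non-free $v$. Then there are $\mu_v\in[0,\frac14]$ such that $\xi=\sum_v\mu_v\zeta^v$ satisfies*

$$
\xi_v=\rho\Lambda_vu_v\quad(v\text{ non-free}),\qquad |\xi_v|\le\Lambda_v/10\quad(v\text{ free}).
$$

*For a fixed choice of the points $\zeta^v$, the vector $\mu$ depends linearly on $u$.*

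*Proof.* The point $\zeta^v$ has entry 1 at $v$, and its other nonzero entries have lower level. We can therefore solve for $\mu$ from the highest level downward. We claim that $0\le\mu_v\le3W\Lambda_v$.

If the claim holds above the level of $v$, those levels contribute at most $W\cdot3W\omega\Lambda_v\cdot W\le\Lambda_v/10$ to $|\xi_v|$. This proves the bound for free $v$. For non-free $v$, it puts $\mu_v$ within $\Lambda_v/10$ of $\rho\Lambda_vu_v\in[\Lambda_v/2,2W\Lambda_v]$, which proves the claim. Finally, $3W\Lambda_v\le3W\omega\le1/4$. ∎

**The pool.** The first $M$ points are designated *input points*. We add $M+W$ copies of every other rule point. We then pad with zero vectors to a polynomial size $n\ge800W^2(M+2)$, and put $\bar n=n/2$.

Let $\mathcal E$ be the event that every duplicated rule keeps a copy and that the number of kept non-input points is within $n/(40W)$ of its mean. This event is independent of $w$ and $\kappa$. By a union bound and Hoeffding's inequality, it fails with probability at most

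$$
W2^{-M-W}+2e^{-n/(800W^2)}\le2^{-M}.
$$

On $\mathcal E$ we have $\big||S_w|-n/2\big|\le M/2+n/(40W)$, and hence $|\rho-1|\le1/(10W)$.

### A.6 Theorem 4

**The losses.** Put

$$
P=2Q(M+1),\qquad T=MP,\qquad \sigma=\frac1{4M^2},\qquad \beta_j=Q(M+1+j)+\kappa_j.
$$

Then $P/2<\beta_1<\dots<\beta_M<P$. Let $\ell_\kappa$ be continuous and zero on $[1,\infty)$, with slope

- $-1/2$ on $(-\sigma/2,\,1)$;
- $-\beta_j/P$ on $(-\sigma j-\sigma/2,\,-\sigma j+\sigma/2)$, for $j=1,\dots,M$;
- $-1$ to the left of these intervals.

This function is convex and 1-Lipschitz. The integer $t_0=\sum_jw_j\beta_j$ lies in $[0,T]$ and is congruent to $\langle\kappa,w\rangle$ modulo $Q$.

**The program.** Level 1 has one free coordinate $t$. For each $b\in\{i+\frac13,\,i+\frac23:i=0,\dots,T-1\}$, level 2 has a coordinate $b$ with rules $u_0$ and $(1-b)u_0+u_t$. Consistency gives $u_b=1+(u_t-b)_+$. Level 3 has a coordinate $o$ with the single rule

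$$
(2+g(0))u_0+3\sum_{i=0}^{T-1}\big(g(i+1)-g(i)\big)\big(u_{i+1/3}-u_{i+2/3}\big).
$$

We may take $W=4T+6$. Input point $j$ is $-\sigma j\,e_0+P\Lambda_te_t$, and the test point is $e_o-2e_0$. None of these points depends on $\kappa$.

**The minimizer.** Assume $\mathcal E$. For $u_t\in[t_0-\frac14,t_0+\frac14]$, let $u$ be the consistent vector with this free coordinate. On this interval the maximizing rules do not change. Also, $3(u_{i+1/3}-u_{i+2/3})$ equals 1 for $i<t_0$ and 0 otherwise. The sum telescopes, so $u_o=2+f_\kappa(w)$. Lemma 2 applies and gives a vector $\xi$ that depends continuously on $u_t$.

The margin of input point $j$ differs from $-\sigma j$ by at most $W^2\omega^2<\sigma/2$. If that point is present, its coefficient in (12) is therefore $\beta_j/P$. Together, the input points contribute $\Lambda_tt_0$ to coordinate $t$ and a number in $[-\frac14,0]$ to coordinate 0. We cancel the latter by increasing $\mu_0$ by at most $1/4$.

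Give coefficient $\mu_v$ to one copy of each chosen rule point, and coefficient zero to all other rule points. These choices are allowed because $-\partial\ell_\kappa(1)=[0,\frac12]$. Now (12) holds in every coordinate except possibly $t$, where it reads

$$
\rho u_t-t_0-\xi_t/\Lambda_t=0.
$$

Both $|(\rho-1)u_t|$ and $|\xi_t/\Lambda_t|$ are at most $1/10$. So the left side is negative at $u_t=t_0-\frac14$ and positive at $u_t=t_0+\frac14$. It vanishes in between, and the corresponding $u$ is the minimizer. Its test margin is $u_o-2u_0=f_\kappa(w)$. ∎

### A.7 Theorem 5

**Part (a).** We use a program with no free coordinates.

- Level 1 has coordinates $j=1,\dots,M$, with rules $u_0$ and $2u_0$. The second rule is input point $j$. Consistency gives $u_j=1+w_j$.
- Level 2 has coordinates $ij$ for $1\le i,j\le M$, with rules $u_0$ and $u_i+u_j-2u_0$. This gives $u_{ij}=1+w_iw_j$.
- Level 3 has a coordinate $o$. Its rules are $u_0$ and, for every integer $b\in[0,MQ]$ with $g(b)=1$,

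$$
3u_0-2\Big(\sum_{i,j}\kappa_i\kappa_j(u_{ij}-u_0)-2b\sum_i\kappa_i(u_i-u_0)+b^2u_0\Big).
$$

The last rule has value $3-2(\langle\kappa,w\rangle-b)^2$. This is 3 when $b=\langle\kappa,w\rangle$ and at most 1 otherwise. Hence $u_o=2+f_\kappa(w)$.

The number of rules does not depend on $\kappa$, and $W=12M^2Q^2$ works for all keys. On $\mathcal E$, Lemma 2 gives (12), since $-\partial\ell(1)=[0,1]$. So the consistent vector is the minimizer. All its coordinates are explicit functions of $w$ and $f_\kappa(w)$, which defines $\Theta$. The test point is $e_o-2e_0$.

**Part (b).** With a smooth loss, points no longer act as exact constraints. Instead we add points whose gradients cancel the dependence on the key. Use coordinates $0,1,\dots,M,o$, and let $c=MQ^2$. Form a list of integer vectors $h\in\mathbb R^M$ consisting of

- the vector $\kappa$;
- the vectors $\kappa_ie_j-\kappa_je_i$ for $i<j$;
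- $c-\|\kappa\|^2$ copies of each $e_i$, and $M\|\kappa\|^2$ zero vectors.

The length of the list does not depend on $\kappa$. Lagrange's identity gives $\sum_hhh^\top=cI$.

Let $G\ge6$ be an integer. The pool has three kinds of points.

1. For each $h$, each sign and each $b\in\{\frac12,\frac32,\dots,MQ-\frac12\}$, take the point $G(be_0\mp h)$. To the points $G(be_0-\kappa)$ from the first list entry, add $\big(g(b+\frac12)-g(b-\frac12)\big)e_o$.
2. For $j\le M$ and $x\in\{0,1\}$, take the point
$$
\zeta_{j,x}=x(Gc+1)e_j-Gc\,(2+x/2)\,e_0+\frac{g(0)}M\,e_o.
$$
3. Take $12MGc$ copies of $e_0$.

The set $I(w)$ selects all points of kinds 1 and 3, together with the points $\zeta_{j,w_j}$. Its size is constant. We take this size as $\bar n$, so $\rho=1$.

Consider $u^\circ=(1,w,f_\kappa(w))$. Every selected point of kind 1 or 2 has margin at least $G/2-2$ in absolute value, and those of kind 2 have negative margin.

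For one vector $h$, put $t=\langle h,w\rangle$. Its points of negative margin sum to $G(\frac12t^2e_0-th)$, apart from the $e_o$ terms. Summing over $h$ and telescoping the $e_o$ terms gives

$$
Gc\big(\tfrac12\|w\|^2e_0-w\big)+\big(f_\kappa(w)-g(0)\big)e_o.
$$

Since $\|w\|^2=\sum_jw_j$, adding the selected points of kind 2 gives $w+f_\kappa(w)e_o-2MGc\,e_0$.

Points of kind 3 have margin 1, so their coefficient in (12) is $1/(1+e)$. Set

$$
\Lambda_0=\frac{12MGc}{1+e}-2MGc\ge1,
$$

and set the other diagonal entries of $\Lambda$ to 1. Then (12) would hold exactly at $u^\circ$ if points of kinds 1 and 2 had coefficient 1 at negative margins and 0 at positive margins.

The true coefficient at margin $s$ is $1/(1+e^s)$, which is within $e^{-|s|}$ of these values. So the gradient of $|S|L_{\ell,\lambda}$ at $u^\circ$ has norm at most $\mathrm{poly}(M,Q,G)\,e^{-G/2}$. This objective is 1-strongly convex in $u$. For a suitable $G=O(M+\log Q)$, the trained parameters are therefore within $2^{-M-1}$ of $N(\sqrt{\Lambda_0},w,f_\kappa(w))$.

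Define $\Theta(w,y)=N(\sqrt{\Lambda_0},w,y)$, with the first coordinate rounded to within $2^{-M-1}$. The test point is $e_o$. ∎

### A.8 Theorem 6

By Theorems 4 and 5, an example in either setting can be simulated from $(w,f_\kappa(w))$ without the key. For Theorems 4 and 5(a), the simulation is wrong with probability at most $2^{-M}$. For logistic regression, it perturbs the label by at most $2^{-M}$. When $Q\le\mathrm{poly}(M)$, this is at most $\exp(-\lambda^{-c})$ for some constant $c>0$.

**Part (a).** Let $g(t)=1$ exactly when $t$ is within $Q/4$ of a multiple of $Q$. Given a challenge sample $(x,b)$, draw a uniform sign $y$. Add $\lfloor Q/2\rfloor$ to $b$ modulo $Q$ if $y=-1$, and call the result $b'$. Let $w$ list the binary digits of $(x,b')$, so that $M=(d+1)\lceil\log_2Q\rceil$.

The expression $b'-\langle x,s\rangle$ is linear in these digits. It is thus congruent to $\langle\kappa,w\rangle$ for a key determined by $s$. On LWE samples, the bound $|e|<Q/8$ gives $f_\kappa(w)=y$. On uniform samples, $y$ is independent of $w$.

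Run the learner, up to its time bound, on examples simulated from the pairs $(w,y)$. Test it on one more pair. It predicts $y$ with probability at least $2/3-o(1)$ on LWE samples, and at most $1/2$ on uniform samples. This contradicts the assumption.

**Part (b).** Take $Q=2$ and $g(t)=(-1)^t$, so that the $f_\kappa$ are the $2^M$ parities. Let $w$ and $\kappa$ be uniform.

Apply a query to a simulated example and average over the non-input memberships. The result has the form $\phi_0(w)+f_\kappa(w)\phi_1(w)$, where $\phi_0,\phi_1$ do not depend on $\kappa$ and $|\phi_1|\le1$. Answer the query with $\mathbb E\phi_0$.

Simulation changes the expectation by at most $2^{1-M}\le2^{-M/4}/2$. So the answer is valid unless $|\mathbb Ef_\kappa\phi_1|>2^{-M/4}/2$. By Parseval's identity, this excludes at most $4\cdot2^{M/2}$ keys per query. In total it excludes at most a $4\cdot2^{-M/4}$ fraction of the keys.

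The hypothesis produced from these answers is independent of $\kappa$. For each $w\ne0$, the value $f_\kappa(w)$ is a uniform sign. The average accuracy over keys is therefore at most $\frac12+O(2^{-M/4})$.

**Part (c).** Let $\mathcal H$ be the linear space, and let $\mathcal H_\star=\{\langle z_\star,h(\cdot)\rangle:h\in\mathcal H\}$. Condition on $\mathcal E$, which has probability at least $1/2$ and is independent of $w$. The parities remain orthonormal. By Theorem 4, each lies within squared distance $1/2$ of $\mathcal H_\star$, so its projection onto $\mathcal H_\star$ has squared norm at least $1/2$. By Bessel's inequality, these squared norms sum to at most $\dim\mathcal H_\star$. Hence $\dim\mathcal H\ge2^{M-1}$. ∎
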